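\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,booktabs}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\data}{\mathcal{D}}
\newcommand{\dz}{\mathsf{d}_0}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ido}{\ensuremath{\mathsf{DRA}_{\mathsf{ido}}}}
\newcommand{\Sin}{\Sigma_{\mathrm{i}}}
\newcommand{\Sout}{\Sigma_{\mathrm{o}}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\mv}[1]{\xrightarrow{#1}}
\newcommand{\fast}{\trianglerighteq}

\title[Uniformisation by register transducers]{Uniformisation of Deterministic Specifications by Register Transducers Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A transducer uniformises a specification if it is defined exactly on the inputs that admit a correct output, and produces such an output on each of them. We study this problem over data $\omega$-words, for register transducers and for specifications given by deterministic register automata with input-driven outputs. When every input has to be answered, Exibard, Filiot and Reynier showed that synthesis from this class is \textsc{ExpTime}-complete, and that a transducer never needs more registers than its specification.

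We show that neither result extends to uniformisation. The problem is undecidable for co-B\"uchi specifications with two registers, even under the promise that a program with unbounded memory answers correctly on the whole domain. No computable function bounds the number of registers needed. For B\"uchi specifications with $r$ registers, the problem is \textsc{ExpTime}-complete, and $2r$ registers are sufficient and sometimes necessary. When the number of registers of the transducer is given, the problem is decidable for all parity conditions.
\end{abstract}

\maketitle

\section*{Introduction}

In reactive synthesis over \emph{data words}, a system and its environment exchange letters that carry values from an infinite set, such as client identifiers. Specifications are register automata, which store finitely many values and compare them for equality. Implementations are \emph{register transducers}. Exibard, Filiot and Reynier~\cite{EFR21} proved that, if the number of registers of the transducer is not fixed, synthesis is undecidable for nondeterministic and for universal specifications. Their positive result in that setting concerns the class \ido{} of deterministic register automata whose outputs are taken from their registers. For this class synthesis is \textsc{ExpTime}-complete. Moreover, if an $r$-register specification has any implementation, then it has one that is an $r$-register transducer.

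These results ask for a correct answer to every input. A specification often has a \emph{partial domain}, because some behaviours of the environment leave no correct answer. One then asks for a transducer that \emph{uniformises} the specification: it must succeed on every input on which success is possible. Section~5 of~\cite{EFR21} introduces this problem and proves it undecidable for universal specifications. For deterministic ones, it shows that totality of the domain is undecidable, and it observes that uniformisation reduces to ordinary synthesis when the domain is recognised by a deterministic register automaton. This does not determine whether uniformisation is decidable for \ido. Indeed, the obstacle of totality is already present for B\"uchi specifications, for which we shall give an algorithm.

\subsection*{Contributions}
Our main result is that uniformisation of \ido{} specifications by register transducers is undecidable, already with two registers and a co-B\"uchi condition (Theorem~\ref{thm:main}). Every specification in the reduction is answered correctly on its domain by a simple program that maintains a queue. What cannot be decided is whether finitely many registers are enough. It follows that one cannot decide whether a history-deterministic co-B\"uchi automaton with two registers has a deterministic equivalent (Corollary~\ref{cor:hd}).

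The usual reductions for register automata guess an error in the encoding of a computation. That method is not available here, since all choices have to be made online. We use instead one deterministic \emph{monitor} for each datum. Each monitor that survives checks its own part of the input, but the input may also contain any number of data that nobody checks. The central step (Lemma~\ref{lem:sound}) shows that the monitors can nevertheless force the survivors to appear side by side, with no unchecked datum between them. There they verify a tiling.

We then show that both the co-B\"uchi condition and the absence of a register bound matter. For B\"uchi specifications the problem is \textsc{ExpTime}-complete, and the bound $r$ of~\cite{EFR21} becomes exactly $2r$. For a given number of registers it is decidable. Table~\ref{tbl} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
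\toprule
 & All inputs~\cite{EFR21} & \multicolumn{2}{c}{Uniformisation}\\
 & parity & B\"uchi & co-B\"uchi or parity\\
\midrule
Unbounded & \textsc{ExpTime}-complete & \textsc{ExpTime}-complete & undecidable for $r=2$\\
 & & (Thm.~\ref{thm:buchi}) & (Thm.~\ref{thm:main})\\[1mm]
Registers needed & at most $r$ & $2r$ in the worst case & no computable bound\\
 & & (Thm.~\ref{thm:2r}) & (Cor.~\ref{cor:nobound})\\[1mm]
Bounded & in \textsc{2ExpTime} & \multicolumn{2}{c}{in \textsc{2ExpTime} (Thm.~\ref{thm:bounded})}\\
\bottomrule
\end{tabular}
\medskip
\caption{Register transducers from \ido{} specifications with $r$ registers.}\label{tbl}
\end{table}

\subsection*{Related Work}
Synthesis with a given number of registers is studied in~\cite{KMB18,EFR21,EFK22}. Lasota, Lehaut, Parreaux and Pi\'orkowski~\cite{LLPP26} recently proved timed synthesis undecidable for winning conditions given by nondeterministic one-clock automata or their complements, and announced the same for one register. Our specifications are deterministic, and the only quantification over runs comes from the definition of the domain.

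Correctness on the domain is also known as \emph{good-enough synthesis}~\cite{AK20}. For deterministic specifications it corresponds to \emph{history-determinism}~\cite{HP06} of the automaton obtained by erasing the outputs. History-deterministic register automata were considered in~\cite{EL21}. Bose, Henzinger, Lehtinen, Schewe and Totzke~\cite{BHLST} showed that history-deterministic timed automata can be determinised under safety or reachability conditions, but not in general under co-B\"uchi conditions. For register automata, our result turns such a separation into undecidability. The idea of following the oldest surviving candidate is familiar from this line of work~\cite{KS15,BHLST}. Determinisability is known to be undecidable for unrestricted nondeterministic register automata~\cite{CLP22}; Corollary~\ref{cor:hd} adds the promise of history-determinism.

Over finite alphabets, history-deterministic B\"uchi automata can be determinised with quadratically many states, by Kuperberg and Skrzypczak~\cite{KS15}. Our upper bound $2r$ adapts their construction, in the form given by Acharya, Jurdzi\'nski and Prakash~\cite{AJP24} using the token games of~\cite{BK18}. The rank argument of Lemma~\ref{lem:fast} is theirs. We add what is needed for infinitely many configurations and for transducers that cannot guess data, as well as the matching lower bound.

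\section{Data Words and Register Automata}

We use the model of~\cite{EFR21}. Fix a countably infinite set $\data$ of \emph{data} and an element $\dz\in\data$. A \emph{letter} is a pair $(\sigma,d)$ of a label from a finite alphabet and a datum. A \emph{data word} is a sequence of letters, infinite unless stated otherwise.

A \emph{register automaton} has finitely many states, one of them initial, and finitely many registers, which initially contain $\dz$. A transition reads a letter with a prescribed label. It tests a Boolean combination of equalities between the current datum and the registers, stores the datum in some set of registers, and changes the state. A \emph{configuration} is a state together with the register contents. States have priorities, and a run is accepting if the largest priority seen infinitely often is even. The automaton is \emph{B\"uchi} if its priorities are in $\{1,2\}$, and \emph{co-B\"uchi} if they are in $\{0,1\}$. It is \emph{deterministic} if distinct transitions with the same source and label have incompatible tests. A nondeterministic automaton is \emph{history-deterministic} if its transitions can be chosen, as a function of the prefix read so far, so that the resulting run accepts every word of its language.

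Permutations of $\data$ act on letters, words, configurations and tuples of these, leaving labels and states unchanged. They need not fix $\dz$. A set, relation or function is \emph{equivariant} if it is invariant under this action. The step relation of a register automaton is equivariant. The orbit of a tuple is determined by its finite components and the equalities between its data. Hence a tuple of a fixed number of configurations and letters has at most exponentially many possible orbits in the size of the automaton.

\section{Uniformisation by Register Transducers}

\subsection{Specifications and Implementations}
A \emph{specification} $S$ is a register automaton that alternately reads input letters, with labels in $\Sin$, and output letters, with labels in $\Sout$. We also write $S$ for its language. Writing $\langle w,v\rangle$ for the interleaving of $w$ and $v$, its \emph{domain} is
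\[
\dom(S)=\{w \mid \langle w,v\rangle\in S\text{ for some }v\}.
\]
The class \ido{} consists of the deterministic specifications with \emph{input-driven outputs}: the test of each output transition is an equality with one register.

An \emph{implementation} is a function $I:(\Sin\times\data)^+\to\Sout\times\data$. Its answers to the successive prefixes of an input $w$ form a word $f_I(w)$. We say that $I$ \emph{respects} $S$ if $\langle w,f_I(w)\rangle\in S$ for every $w\in\dom(S)$.

\subsection{Register Transducers}
A \emph{register transducer} $T$ is a deterministic and complete register automaton over input letters. Each of its transitions also outputs a label and the content of a register, taken after the assignment. It thus defines an implementation, and a total function $f_T$. Let $\dom(T)$ be the set of inputs it accepts. Then $T$ \emph{uniformises} $S$ if it respects $S$ and $\dom(T)=\dom(S)$.

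The \emph{unbounded uniformisation problem} asks whether a given specification is uniformised by some register transducer. In the \emph{bounded} problem, a bound $k$ on the number of registers is also given, in unary.

We build transducers with the following standard observation. A \emph{memory state} is a tuple of bounded length whose entries are data or elements of a fixed finite set.

\begin{lem}\label{lem:compile}
Let $M$ be an equivariant set of memory states, each containing at most $k\geq1$ distinct data. Let $m_0\in M$ contain no datum other than $\dz$. Consider an equivariant relation that gives, for each $m\in M$ and input letter $a$, at least one pair $(b,m')$ of an output letter and an element of $M$. Assume that the data of $m'$ always occur in $m$ or $a$, and that the datum of $b$ occurs in $m'$. Then some $k$-register transducer follows this relation from $m_0$, and its state determines the orbit of the current memory state.
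\end{lem}

\begin{proof}
Choose $(b,m')$ for one representative $(m,a)$ of each orbit, and extend the choice by equivariance. This is well defined: a permutation that fixes $(m,a)$ fixes each of its data, and hence fixes $(b,m')$.

The transducer keeps each datum of $m$ in one register. Its state is $m$ with each datum replaced by the name of that register. The state, the input label and the equality tests determine the orbit of $(m,a)$. They therefore determine $(b,m')$ in terms of the registers and the input datum. If the input datum is new and occurs in $m'$, then at most $k-1$ old data are kept, so a register is available for it.
\end{proof}

\section{Unbounded Uniformisation}

\subsection{Undecidability for Co-B\"uchi Specifications}

A \emph{tile set} is a finite set $\Theta$ with two relations $H,V\subseteq\Theta^2$. A tiling of a region of $\mathbb{Z}^2$ assigns tiles to its points so that horizontally consecutive tiles are in $H$ and vertically consecutive tiles are in $V$. It is undecidable whether a given tile set tiles the plane~\cite{Ber66}. By compactness, it does so if and only if it tiles every finite square.

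\begin{thm}\label{thm:main}
From a tile set $\Theta$ one can compute a co-B\"uchi \ido{} specification $S_\Theta$ with two registers that is respected by a computable implementation, and for which the following are equivalent:
\begin{enumerate}
\item $\Theta$ does not tile the plane;
\item some register transducer uniformises $S_\Theta$;
\item some register transducer respects $S_\Theta$;
\item some deterministic register automaton recognises $\dom(S_\Theta)$.
\end{enumerate}
In particular, unbounded uniformisation is undecidable for such specifications.
\end{thm}

We first define the monitors, and show that arbitrarily many of them can accept a common finite word exactly when $\Theta$ tiles the plane. We then build $S_\Theta$ around them.

\subsubsection*{Monitors}
A \emph{line} is a finite data word
\[
(\theta_1,e_1)\cdots(\theta_\ell,e_\ell)\,(\kappa,d),
\]
where $\ell\geq1$, the $\theta_j$ are tiles with $(\theta_j,\theta_{j+1})\in H$ for $j<\ell$, and $\kappa\in\{\push,\pop\}$. According to $\kappa$, we speak of a push line or a pop line. The datum $d$ is ignored. The \emph{content} of the line is $e_1\cdots e_\ell$, and its \emph{top} is $e_\ell$. We set $e_0=\bot$, a symbol outside $\data$. A value \emph{occurs} in the line if it is among $e_0,\dots,e_\ell$. A \emph{trace} is a finite sequence of lines. In the intended traces, a line displays a stack just after a push or just before a pop.

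The \emph{monitor} of a datum $x$ reads a trace line by line. Between lines it is \emph{free}, \emph{open} or \emph{closed}, and we use the same words for $x$ itself. When it is open or closed, it remembers a \emph{parent} $y\in\data\cup\{\bot\}$. When it is open, it also remembers the tile of $x$ in the last line. It fails if $x$ occurs twice in a line, or if one of the following requirements is violated.
\begin{description}
\item[Free] The line must be a push line. If $x$ does not occur, it stays free. Otherwise $x$ must be the top, and it becomes open with parent $e_{\ell-1}$.
\item[Open, with parent $y$ and tile $\theta$] There must be a position $j$ with $e_j=x$, $e_{j-1}=y$ and $(\theta,\theta_j)\in V$. If the line is a pop line with top $x$, then $x$ becomes closed. Otherwise it stays open. In both cases it keeps its parent.
\item[Closed, with parent $y$] The value $y$ must occur, and $x$ must not. If the line is a pop line with top $y$, then $x$ becomes free. Otherwise nothing changes.
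\end{description}
We say that $x$ \emph{passes} a finite data word if the word is a trace on which the monitor of $x$, starting free, never fails and ends closed with parent $\bot$.

The monitor is a deterministic automaton with two registers. The first holds $x$. The second holds the parent, and the parent $\bot$ is recorded in the state. While the monitor is free, it stores each datum it reads in the second register until it meets $x$, which gives it the predecessor of $x$. All the other information, including the format of the trace, is finite.

\begin{lem}\label{lem:complete}
If $\Theta$ tiles the plane, then for every finite $N\subseteq\data$ there is a trace, with data in $N\cup\{\dz\}$, that every element of $N$ passes.
\end{lem}

\begin{proof}
Order $N$ linearly, and put $\bot$ below all its elements. Write $\push(s)$ and $\pop(s)$ for lines with content $s$ and ignored datum $\dz$, leaving the tiles aside for now. Let $s$ be an increasing sequence over $N$ with last element $y$, where $y=\bot$ if $s$ is empty. Define
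\[
U(s)=\prod_{x\in N,\ x>y}\push(sx)\;U(sx)\;\pop(sx),
\]
with the factors in increasing order of $x$.

Say that the monitors are \emph{ready for $s$} if three conditions hold. The elements of $s$ are open, each with its predecessor in $\bot s$ as parent. The elements above $y$ are free. All other elements of $N$ are closed, with parents in $\bot s$. We claim that reading $U(s)$ then causes no failure, leaves all elements above $y$ closed with parent $y$, and changes no other mode or parent.

We use induction on the number of elements above $y$. The content of every line of $U(s)$ is $s$ followed by a nonempty sequence of elements above $y$. So the monitors of the elements up to $y$ neither fail nor change. Suppose that, before the factor of $x$, the elements strictly between $y$ and $x$ are closed with parent $y$, and those from $x$ upwards are free. This holds for the first factor. The line $\push(sx)$ opens $x$ with parent $y$, and the monitors are now ready for $sx$. By induction, $U(sx)$ leaves all elements above $x$ closed with parent $x$. No element is then free. The line $\pop(sx)$ closes $x$, frees the elements above $x$, and leaves the others unchanged. This restores the assumption for the next factor, and proves the claim after the last one.

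The required trace is $U(\varepsilon)$. Give position $j$ of its $i$th line the tile at $(j,i)$ in a tiling of the plane. An open datum keeps its position from one line to the next, so all tile requirements hold.
\end{proof}

For the converse, we may assume nothing about data that do not pass the trace. They can appear, disappear and change places freely, so the trace need not describe a stack.

\begin{lem}\label{lem:sound}
If $2n$ distinct data pass the same trace, then $\Theta$ tiles the $n\times n$ square.
\end{lem}

\begin{proof}
Let $N$ be the set of these data. Number the lines from $1$. Time $t$ is the moment after line $t$, and time $0$ is the beginning. The rules give the following facts for each $x\in N$.
\begin{itemize}
\item[(O1)] $x$ occurs at most once in each line. If it is free at time $t\geq1$, it does not occur in line $t$.
\item[(O2)] If $x$ has parent $y$ at time $t$, then $y$ occurs in line $t$.
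\item[(O3)] $x$ acquires a new parent $y$ only when it is free and reads a push line in which it is the top and directly follows $y$.
\end{itemize}

Put $x_0=\bot$. For $i=0,\dots,2n$ we construct distinct $x_1,\dots,x_i\in N$ and times
\[
s_0<s_1<\dots<s_i\leq t_i<\dots<t_1<t_0
\]
such that, with $N_i=N\setminus\{x_1,\dots,x_i\}$:
\begin{itemize}
\item[(a$_i$)] the content of each line numbered in $[s_i,t_i]$ begins with $x_1\cdots x_i$;
\item[(b$_i$)] all elements of $N_i$ are free at time $s_i$;
\item[(c$_i$)] all elements of $N_i$ are closed with parent $x_i$ at time $t_i$.
\end{itemize}
Note that (a$_i$) and (b$_i$) alone imply:
\begin{itemize}
\item[(d$_i$)] at no time in $[s_i,t_i]$ does an element of $N_i$ have a parent $x_j$ with $j<i$.
\end{itemize}
Indeed, by (b$_i$) and (O3), such an element would directly follow $x_j$ in some line numbered in $(s_i,t_i]$. But $x_j$ occurs only once in that line, and it is followed by $x_{j+1}$.

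For $i=0$, let $s_0=0$ and let $t_0$ be the number of lines. Now let $i<2n$, so that $N_i$ is nonempty. Let $s$ be the first time after $s_i$ at which some element of $N_i$ has parent $x_i$, and call this element $x_{i+1}$. By (b$_i$) and (c$_i$), this time exists and $s\leq t_i$. By (O3), $x_{i+1}$ is free at time $s-1$ and open at time $s$. Since $x_i$ occurs only once in line $s$, the content of that line is exactly $x_1\cdots x_{i+1}$.

By (c$_i$), $x_{i+1}$ is closed at time $t_i$. Let $t+1$ be the first time after $s$ at which it is closed, so that $s\leq t<t_i$. It is open with parent $x_i$ at all times in $[s,t]$. Hence lines $s,\dots,t+1$ all begin with $x_1\cdots x_{i+1}$. Line $t+1$ is a pop line with top $x_{i+1}$, so its content is exactly $x_1\cdots x_{i+1}$. Set $s_{i+1}=s$ and $t_{i+1}=t$. Then (a$_{i+1}$) holds.

For (b$_{i+1}$), suppose that $x\in N_{i+1}$ has a parent $y$ at time $s$. By (O2), $y\in\{x_0,\dots,x_{i+1}\}$. As $x$ does not occur in line $s$, it already had parent $y$ at time $s-1$; in particular $s-1>s_i$. Property (d$_i$) excludes $y=x_j$ for $j<i$. The minimality of $s$ excludes $y=x_i$. Finally, $y$ occurs in line $s-1$ by (O2), whereas $x_{i+1}$ does not by (O1). No value is left for $y$, so $x$ is free at time $s$.

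For (c$_{i+1}$), let $x\in N_{i+1}$. Line $t+1$ is a pop line in which $x$ does not occur. A free or open monitor would fail on it, so $x$ is closed at time $t$. Its parent occurs in line $t+1$, and so belongs to $\{x_0,\dots,x_{i+1}\}$. By (d$_{i+1}$), the parent is $x_{i+1}$. This completes the construction.

The interval $[s_n,t_n]$ contains $s_n<\dots<s_{2n}$. Hence at least $n$ consecutive lines begin with $x_1\cdots x_n$. Between two of them, $x_j$ (for $1\leq j\leq n$) is not free, by (O1). It is not closed either, since it occurs in the next line. So it is open, and its monitor checks that the two tiles in position $j$ are in $V$. Consecutive tiles within a line are in $H$. The first $n$ positions of $n$ such lines therefore tile the square.
\end{proof}

\subsubsection*{The specification}
Let $\Sin=\Theta\uplus\{\push,\pop,\call,\#\}$ and $\Sout=\{\mathsf{yes},\mathsf{no}\}$. The letter $(\call,x)$ is a \emph{call of $x$}. Each call starts a \emph{segment}, which consists of the letters strictly between it and the next letter labelled $\call$ or $\#$. That next letter, if there is one, \emph{ends} the segment.

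An input determines an evolving list $\Lambda$ of distinct data. The list is initially empty, and each letter updates it by the following steps, in this order.
\begin{enumerate}
\item[(L1)] If the letter ends a segment, delete all data that do not pass that segment.
\item[(L2)] If its label is $\#$, delete all data that have not been called since the previous $\#$ (or since the beginning, if there is none).
\item[(L3)] If it is a call of a datum not in $\Lambda$, append this datum at the end.
\end{enumerate}
A datum is \emph{immortal} if, from some point on, it belongs to $\Lambda$ and is never deleted.

The automaton $S_\Theta$ is either \emph{idle}, as it is initially, or \emph{follows} one datum of $\Lambda$. While following $x$, it runs the monitor of $x$ on each segment, and records whether $x$ has been called since the last $\#$. It thus detects when (L1) or (L2) deletes $x$, and at that moment it becomes idle. If it is idle after these two steps and the current letter is a call of $x$, it stores $x$ in its first register. It then starts following $x$ if the next output label is $\mathsf{yes}$, and stays idle otherwise. All other output labels are ignored. Every output datum must equal the content of the first register.

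After the answer to a letter $\#$, the automaton enters a state of priority $1$ if it has been idle at some moment since the previous $\#$ (or since the beginning). All other states have priority $0$. Thus $S_\Theta$ is a co-B\"uchi \ido{} with two registers. An infinite run is accepting if and only if the input has finitely many $\#$, or the automaton eventually follows one datum forever without becoming idle.

Let $I_\Theta$ be the following computable implementation. It maintains $\Lambda$ and the configuration of $S_\Theta$, and always outputs the required datum. It answers $\mathsf{yes}$ exactly to the calls of the first element of the updated list.

\begin{lem}\label{lem:domain}
An input belongs to $\dom(S_\Theta)$ if and only if it has finitely many $\#$ or has an immortal datum. The implementation $I_\Theta$ respects $S_\Theta$.
\end{lem}

\begin{proof}
A datum that is followed forever is immortal, so the condition is necessary. It remains to show that $I_\Theta$ produces an accepting run whenever the condition holds. This is immediate if there are finitely many $\#$.

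Otherwise, some datum is immortal. Data are only added at the end of $\Lambda$, so only finitely many deletions take place in front of it. From some point on, the first element of $\Lambda$ is therefore a fixed datum $z$ that is never deleted. By (L2), $z$ is called infinitely often. If $S_\Theta$ is never idle after that point, the run is accepting. If it is idle at some later moment, it remains so until the next call of $z$, and then follows $z$ forever.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The computable implementation is $I_\Theta$. Statement (2) implies (3) by definition, and implies (4) by dropping the outputs of the transducer.

\emph{From (1) to (2).} Suppose that $\Theta$ does not tile the $n\times n$ square. By Lemma~\ref{lem:sound}, step (L1) leaves at most $2n-1$ data in $\Lambda$ whenever a segment ends. This happens between any two insertions, so $|\Lambda|\leq2n$ at all times.

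To compute $I_\Theta$, it suffices to store the configuration of $S_\Theta$ and the list $\Lambda$, with a monitor configuration and a bit for (L2) attached to each element. This memory contains at most $4n+2$ data and is updated equivariantly. Lemma~\ref{lem:compile} gives a register transducer $T$ that computes $I_\Theta$ and knows the state of $S_\Theta$. Give each state of $T$ the priority of that state. Then $T$ accepts $w$ if and only if $\langle w,f_T(w)\rangle\in S_\Theta$. By Lemma~\ref{lem:domain}, this holds exactly on $\dom(S_\Theta)$.

\emph{From (3) or (4) to (1).} Under either assumption, $\dom(S_\Theta)$ is recognised by a deterministic machine with three properties. Its steps are equivariant. Its configurations hold at most $k$ data for some fixed $k$, each of which is $\dz$ or has already been read. Its acceptance depends only on the sequence of control states. For (4), take the automaton. For (3), run the transducer together with $S_\Theta$, which checks its answers. In both cases, send blocked runs to a rejecting sink.

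Suppose that $\Theta$ tiles the plane. Choose a datum $z\neq\dz$ and pairwise disjoint sets $N_1,N_2,\ldots\subseteq\data\setminus\{\dz,z\}$, each of size $k+1$. Let $u_i$ be the trace that Lemma~\ref{lem:complete} gives for $N_i$, and put
\[
v_i=\Big(\prod_{x\in N_i}(\call,x)\,u_i\Big)(\#,\dz).
\]
The word $v_1v_2\cdots$ has infinitely many $\#$, and no datum is called infinitely often in it. By Lemma~\ref{lem:domain}, the machine rejects it.

Let $\gamma_i$ be the configuration after $v_1\cdots v_i$. Some $z_i\in N_i$ is absent from $\gamma_i$. It is also absent from $\gamma_{i-1}$, because it has not been read at that point. The datum $z$ is absent from both. So the transposition $\pi_i$ of $z$ and $z_i$ fixes $\gamma_{i-1}$ and $\gamma_i$. By equivariance, $\pi_i(v_i)$ leads from $\gamma_{i-1}$ to $\gamma_i$ through the same control states as $v_i$. Hence the machine also rejects $\pi_1(v_1)\pi_2(v_2)\cdots$. In this word, however, $z$ passes every segment and is called in every factor $\pi_i(v_i)$. It is thus immortal, which contradicts Lemma~\ref{lem:domain}.
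\end{proof}

\begin{cor}\label{cor:hd}
Given a co-B\"uchi automaton with two registers that is promised to be history-deterministic, it is undecidable whether some deterministic parity register automaton recognises its language.
\end{cor}

\begin{proof}
The output transitions of $S_\Theta$ make no assignment, and each of them is enabled by some output. Contracting them gives a nondeterministic co-B\"uchi automaton with two registers for $\dom(S_\Theta)$. By Lemma~\ref{lem:domain}, $I_\Theta$ resolves its choices. Now use the equivalence of (1) and (4) in Theorem~\ref{thm:main}.
\end{proof}

\subsection{A Decidable Subclass: B\"uchi Specifications}

Fix a B\"uchi \ido{} specification $S$ with $r\geq1$ registers. After adding a rejecting sink, we may assume that every input letter can be read and can be followed by some output letter.

A \emph{move} $p\mv{a}p'$ consists of a configuration $p$ that expects an input, an input letter $a$, an output letter (omitted from the notation), and the configuration $p'$ reached by reading both. Since outputs are input-driven, the data of $p'$ occur in $p$ or $a$, and the output datum occurs in $p'$. Let $\Delta$ be the set of moves, and let $F$ be the set of those during which a state of priority $2$ is entered. A path of moves is \emph{accepting} if it uses $F$ infinitely often. Let $L(p)$ be the set of inputs with an accepting path from $p$. For the initial configuration $p_0$, we have $L(p_0)=\dom(S)$.

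In a round of the \emph{token game}~\cite{BK18} from a position $(p,q)$, Adam picks an input letter $a$, Eve picks a move $p\mv{a}p'$, and Adam picks a move $q\mv{a}q'$. The next position is $(p',q')$. Eve wins if her path is accepting or Adam's is not. For $E\subseteq\Delta$, write $p\sqsupseteq_E q$ if she wins from $(p,q)$ using only moves of $E$; she loses if she has no such move.

Strategies from $(p,m)$ and from $(m,q)$ can be \emph{composed}. Eve keeps an imaginary token on $m$, moves it by the second strategy, and treats it as her opponent in the first. Hence $\sqsupseteq_E$ is transitive.

Define
\[
\Phi(E)=\{p\mv{a}p'\in\Delta \mid p'\sqsupseteq_E q'\text{ for every move }p\mv{a}q'\text{ in }\Delta\}.
\]
This operator is monotone and preserves equivariance. The decreasing sequence $\Delta,\Phi(\Delta),\dots$ therefore reaches the greatest fixed point $E^*$ of $\Phi$, in at most as many steps as $\Delta$ has orbits.

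\begin{prop}\label{prop:buchi}
The following are equivalent:
\begin{enumerate}
\item a B\"uchi register transducer with $2r$ registers uniformises $S$;
\item some implementation respects $S$;
\item $p_0\sqsupseteq_{E^*}p_0$.
\end{enumerate}
\end{prop}

Clearly (1) implies (2). We prove the two other implications in turn.

\begin{proof}[Proof that (2) implies (3)]
Call $p$ \emph{good} if some implementation, started at $p$, produces an accepting path on every word of $L(p)$. We may assume that this implementation always produces legal moves, since an illegal answer can only occur on a prefix that has no extension in $L(p)$. Let $E$ be the set of moves $p\mv{a}p'$ such that $p'$ is good and $L(p')=a^{-1}L(p)$.

After a finite input $u$, the implementation for a good $p$ is in a good configuration with language $u^{-1}L(p)$. So it uses only moves of $E$. By following it, Eve shows that $p\sqsupseteq_Eq$ whenever $p$ is good and $L(q)\subseteq L(p)$. Every move $p\mv{a}q'$ satisfies $L(q')\subseteq a^{-1}L(p)$. Hence $E\subseteq\Phi(E)$, and so $E\subseteq E^*$. Since $p_0$ is good, (3) follows.
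\end{proof}

Now assume (3). The transducer will hold two configurations, and the second may contain values that have never been read. To provide for these, let $Z$ be a set of $r$ new values. Until the end of the proof of Proposition~\ref{prop:buchi}, moves and games are taken over $\data\uplus Z$. Condition (3) is unaffected, because some bijection from $\data$ to $\data\uplus Z$ fixes $\dz$.

Write $p\approx q$ if $p\sqsupseteq_{E^*}q$ and $q\sqsupseteq_{E^*}p$. This is an equivariant equivalence relation on the set $Y=\{p\mid p\sqsupseteq_{E^*}p\}$, which contains $p_0$. Let $E_0$ be the set of moves of $E^*$ that start in $Y$. We have
\begin{equation}\label{eq:cong}
p\approx q,\quad p\mv{a}p'\in E_0,\quad q\mv{a}q'\in E_0\quad\Longrightarrow\quad p'\approx q'.
\end{equation}
Indeed, a winning strategy from $(p,q)$ gives a move $p\mv{a}p''$ with $p''\sqsupseteq_{E^*}q'$. Also $p'\sqsupseteq_{E^*}p''$, because $E^*=\Phi(E^*)$. So $p'\sqsupseteq_{E^*}q'$, and the converse is symmetric. In particular, moves of $E_0$ end in $Y$.

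Call a pair $(E,G)$ of equivariant sets with $F\cap E\subseteq G\subseteq E\subseteq E_0$ \emph{admissible} if:
\begin{itemize}
\item[(A1)] every path in $E$ that uses $G$ infinitely often is accepting;
\item[(A2)] $p\sqsupseteq_Eq$ whenever $p\approx q$.
\end{itemize}
For such a pair, a path in $E$ is accepting if and only if it uses $G$ infinitely often. The pair $(E_0,F\cap E_0)$ is admissible. Fix an admissible pair $(E,G)$ for which $E\setminus G$ has the fewest orbits.

Write $p\fast q$ if $p\approx q$ and, when both players are restricted to $E$, Eve can ensure from $(p,q)$ that whenever Adam uses $G$, she has used $G$ in the same round or an earlier one. This relation is equivariant, and it is transitive by composition of strategies.

\begin{lem}\label{lem:fast}
For every $p\in Y$ there is $m\in Y$ with $p\fast m$ and $m\fast m$.
\end{lem}

\begin{proof}
Consider the token game on the pairs $p\approx q$, with both players restricted to $E$. By~\eqref{eq:cong}, plays stay among these pairs. Give a round priority $2$ if Eve uses $G$, priority $1$ if only Adam does, and priority $0$ otherwise. This parity condition expresses the winning condition, and Eve wins everywhere by (A2). Permutations of the data are automorphisms of the game, and its quotient by orbits is a finite parity game with the same winners. A positional strategy of the quotient lifts to an equivariant strategy $\chi(p,q,a)$ that wins from every position.

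Let $\rho(p,q)$ be the largest number of rounds of priority $1$ that can occur before any round of priority $2$, in a play from $(p,q)$ that follows $\chi$. It is at most the number of orbits of positions. Otherwise two such rounds would start in the same orbit, and Adam would win by repeating renamed copies of the part between them. The function $\rho$ is equivariant and has the following property.
\begin{itemize}
\item[($*$)] If the move $\chi(p,q,a)=p\mv{a}p'$ is not in $G$, then $\rho(p',q')\leq\rho(p,q)$ for every move $q\mv{a}q'$ in $E$. The inequality is strict if the latter move is in $G$.
\end{itemize}
Let $\mu(p)=\min\{\rho(p,q)\mid q\approx p\}$.

\emph{Moves of $E\setminus G$ preserve $\mu$.} Obtain $E'$ from $E$ by removing the moves of $E\setminus G$ that increase $\mu$. Obtain $G'$ from $G$ by adding the moves of $E\setminus G$ that decrease $\mu$. Then $E'\setminus G'$ consists of the moves of $E\setminus G$ that preserve $\mu$. By the choice of $(E,G)$, it suffices to show that $(E',G')$ is admissible.

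On a path in $E'$ that uses $G$ finitely often, $\mu$ is eventually nonincreasing. Such a path uses $G'$ finitely often, which gives (A1).

For (A2), let $p\approx q$. Since $q\sqsupseteq_Eq$, composition allows us to assume that Adam uses only $E$. Eve keeps an imaginary token $m\approx p$ with $\rho(p,m)=\mu(p)$. On the letter $a$ she plays $\chi(p,m,a)=p\mv{a}p'$. Let $m\mv{a}m'$ be the move $\chi(m,q,a)$. If her move is not in $G$, then ($*$) gives
\[
\mu(p')\leq\rho(p',m')\leq\rho(p,m)=\mu(p).
\]
So her move always belongs to $E'$. If it belongs to $G'$, she chooses a new imaginary token for $p'$. Otherwise both inequalities are equalities. In that case the move $m\mv{a}m'$ is not in $G$, and she keeps $m'$ as her imaginary token.

If her path is not accepting, it uses $G'$ finitely often. From some point on, the imaginary token then follows $\chi$ against Adam and never uses $G$. As $\chi$ wins from every position, Adam's path is not accepting. This proves (A2).

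\emph{Conclusion.} Let $q\approx p$ satisfy $\rho(p,q)=\mu(p)$, and let Eve follow $\chi$ from $(p,q)$. As long as she does not use $G$, the value $\mu$ of her configuration is constant. By ($*$), $\rho$ stays equal to this value, and Adam does not use $G$ either. So $p\fast q$.

Iterating gives an infinite chain $p\fast q_1\fast q_2\fast\cdots$. There are $i<j$ such that $q_i$ and $q_j$ lie in the same orbit. Write $q_j=\pi(q_i)$, where $\pi$ moves finitely many data and so has a finite order $h$. By equivariance and transitivity,
\[
q_i\fast\pi(q_i)\fast\pi^2(q_i)\fast\cdots\fast\pi^h(q_i)=q_i.
\]
Take $m=q_i$.
\end{proof}

\begin{proof}[Proof that (3) implies (1)]
The transducer keeps a pair $(p,m)$ with $p\fast m\fast m$. Here $p$ is the current configuration of $S$, and it contains no value of $Z$. To \emph{reset} $m$ is to choose it by Lemma~\ref{lem:fast}, in such a way that each of its values occurs in $p$ or belongs to $Z$. This is possible because $m$ has at most $r$ values outside $p$, and a permutation fixing $p$ sends them into $Z$. Initially $p=p_0$ and $m$ is reset.

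On an input letter $a$ over $\data$, the relation $p\fast m$ provides a move $p\mv{a}p'$ in $E$ of one of two kinds.
\begin{itemize}
\item The move is in $G$. The transducer takes it and resets the second configuration.
\item The move is not in $G$, and every move $m\mv{a}m''$ of $E$ is outside $G$ and satisfies $p'\fast m''$. Since $m\fast m$, there is then a move $m\mv{a}m'$ of $E$ such that
\begin{equation}\label{eq:best}
m'\fast m''\quad\text{for every move $m\mv{a}m''$ of $E$.}
\end{equation}
In particular $p'\fast m'\fast m'$. The transducer continues with $(p',m')$.
\end{itemize}
In both cases it outputs the output letter of $p\mv{a}p'$, and records whether this move is in $F$. This record defines its B\"uchi condition.

Regard the elements of $Z$ as symbols from a finite set. The memory then contains at most $2r$ data of $\data$, and the steps are equivariant under permutations of $\data$. Lemma~\ref{lem:compile} gives a transducer $T$ with $2r$ registers. It accepts $w$ if and only if $\langle w,f_T(w)\rangle\in S$. It remains to show that it accepts every $w\in\dom(S)$.

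Let $(p_j,m_j)_{j\geq0}$ be its memory states on such a word $w$, and suppose that it rejects. By (A1), all steps from some time $i$ on are of the second kind. Since $p_0\sqsupseteq_Ep_0$, the word $w$ has an accepting path in $E$ from $p_0$. By~\eqref{eq:cong}, the configuration of this path at time $i$ is equivalent to $p_i$, and hence to $m_i$. By (A2), the rest of $w$ therefore has an accepting path $q_i,q_{i+1},\dots$ in $E$ with $q_i=m_i$.

We show by induction that $m_j\fast q_j$ for all $j\geq i$, and that this path never uses $G$. We have $m_i\fast m_i$. Suppose that $m_j\fast q_j$, and let $m_j\mv{a}m''$ be the move with which Eve witnesses this on the next letter $a$. That move is not in $G$, because the step is of the second kind. Hence the move from $q_j$ to $q_{j+1}$ is not in $G$, and $m''\fast q_{j+1}$. By~\eqref{eq:best}, $m_{j+1}\fast m''\fast q_{j+1}$. We have found an accepting path in $E$ that avoids $G\supseteq F\cap E$, a contradiction.
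\end{proof}

\begin{thm}\label{thm:buchi}
Unbounded uniformisation is \textsc{ExpTime}-complete for B\"uchi \ido{} specifications.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:buchi}, it suffices to test whether $p_0\sqsupseteq_{E^*}p_0$. For an equivariant $E$, the relation $\sqsupseteq_E$ is computed by solving the token game on orbits. This is a parity game of exponential size with three priorities. Computing $E^*$ takes at most exponentially many such computations.

For hardness, we start as in~\cite[Theorem~3.7]{EFR21} from acceptance by alternating Turing machines with linearly bounded binary tape, which is \textsc{ExpTime}-hard~\cite{CKS81}. One register keeps $\dz$ and supplies all output data. Each cell has its own register, whose content stands for $0$ if it is $\dz$ and for $1$ otherwise. The state of the machine and the head position are kept in the control state. To read a cell, the environment must supply its content, which is compared with $\dz$. To write a cell, it must supply a datum that stands for the required bit. Input labels choose the universal transitions, and output labels the existential ones. An accepting sink is entered when the machine accepts or the environment breaks these rules; all other states are rejecting. This specification has polynomial size. Some implementation satisfies it on all inputs if and only if the machine accepts.

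To make the domain total, add a preliminary round. In it, the system either starts the specification above or bets on the next input label, of which there are at least two. A correct bet leads to the accepting sink, and a wrong one to a rejecting sink. Every input is now in the domain, but an implementation that respects the specification can never bet. So such an implementation exists if and only if the machine accepts, and Proposition~\ref{prop:buchi} concludes.
\end{proof}

The second configuration kept by our transducer cannot be dispensed with, even in part.

\begin{thm}\label{thm:2r}
Every uniformisable B\"uchi \ido{} specification with $r\geq1$ registers is uniformised by a transducer with $2r$ registers. For every $r\geq1$, there is such a specification that no transducer with fewer than $2r$ registers respects.
\end{thm}

\begin{proof}
The first claim follows from Proposition~\ref{prop:buchi}. For the second, take $\Sin=\{0,\dots,r\}\times\{1,\dots,r\}$ and $\Sout=\{0,\dots,r\}$. Cut the input into blocks of length $2r+2$. In a block, call the first $2r+1$ data
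\[
c_1,\dots,c_r,\ e_1,\dots,e_r,\ d,
\]
and let $(i,j)$ be the label of the last letter. The other input labels play no role. The block is \emph{honest} if $i$ is the least index with $c_i=d$, or if $i=0$ and there is no such index. The output label that answers $d$ is the \emph{prediction}.

The specification reads each block in one of two modes, and starts in the first.
\begin{itemize}
\item In the first mode, it stores $c_1,\dots,c_r$ and checks whether the block is honest. If so, it switches to the second mode.
\item In the second mode, it stores $e_1,\dots,e_r$ and requires the last output datum of the block to be $e_j$. If the prediction equals $i$, it visits an accepting state and switches to the first mode.
\end{itemize}
Every other output datum must be the content of the first register. This is a B\"uchi \ido{} with $r$ registers.

An input in the domain has infinitely many honest blocks. On every such input, an implementation succeeds by giving the required data and always predicting the honest value of $i$. By Proposition~\ref{prop:buchi}, the specification is uniformisable.

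Suppose that a transducer $T$ with fewer than $2r$ registers respects it. We feed $T$ honest blocks only. Every prefix we build then extends to a word of the domain, so $T$ must always output the required datum. After one block, the specification is in the second mode.

Start the next block with $2r$ distinct data. After reading them, $T$ must hold every $e_j$. Otherwise we could end the block with two fresh data and the label $(0,j)$, and $T$ could not output $e_j$. Hence $T$ does not hold some $c_i$. It therefore makes the same prediction for $d=c_i$ as for a fresh $d$. The honest values in these two cases are $i$ and $0$. Choose a case in which the prediction is wrong, and finish the block honestly. The specification is still in the second mode. Repeating this forever gives an input in the domain on which the answers of $T$ are rejected.
\end{proof}

\section{Bounded Uniformisation}

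Bounded uniformisation is undecidable for universal specifications~\cite[Theorem~5.2]{EFR21}. For \ido{} it can be solved with the abstraction of~\cite[Section~4]{EFR21}, which we recall.

An \emph{action word} for $k$ registers lists, for each round, an input action and an output action. The input action is a label with the set of registers that equal the input datum. The output action is a label, an assignment and an output register. Let $\mathsf{Comp}(\alpha)$ be the set of interleaved data words on which the action word $\alpha$ can be executed from the initial valuation. We use two facts, established in the proofs of Theorem~4.1 and Lemmas~4.2--4.5 of~\cite{EFR21}.
\begin{itemize}
\item Acceptance aside, $k$-register transducers correspond to finite transducers from input actions to output actions. The words $\langle w,f_T(w)\rangle$ are exactly the elements of the sets $\mathsf{Comp}(\alpha)$, where $\alpha$ ranges over the action words of $T$.
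\item For a nondeterministic register automaton with language $L$, one can construct a nondeterministic parity automaton for $\{\alpha\mid\mathsf{Comp}(\alpha)\cap L\neq\varnothing\}$. The construction multiplies the number of states by an exponential in a polynomial of $k$ and the number of registers.
\end{itemize}

\begin{thm}\label{thm:bounded}
Bounded uniformisation is in \textsc{2ExpTime} for \ido{} specifications with any parity condition.
\end{thm}

\begin{proof}
Let $K$ be the set of action words $\alpha$ such that some word of $\mathsf{Comp}(\alpha)$ has its input in $\dom(S)$. Let $B$ be the set of those such that some word of $\mathsf{Comp}(\alpha)$ is not in $S$.

The domain of an $r$-register specification in \ido{} is recognised by a nondeterministic automaton with $r$ registers and exponentially many states. This automaton guesses the moves of $S$ and stores configurations as in Lemma~\ref{lem:compile}. The complement of $S$ is recognised by a deterministic register automaton. So $K$, $B$ and $K\cap B$ have nondeterministic B\"uchi automata of exponential size.

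We claim that a $k$-register transducer uniformises $S$ if and only if some finite transducer over actions has no action word in $K\cap B$.

Suppose that $T$ uniformises $S$ and has an action word $\alpha\in K$. All words of $\mathsf{Comp}(\alpha)$ induce the same sequence of states of $T$. This sequence is accepting, since one of these words has its input in $\dom(S)$. Hence all of them belong to $S$, and $\alpha\notin B$.

Conversely, suppose that $T$ avoids $K\cap B$. Take its product with a deterministic parity automaton for $K$, and let that automaton define acceptance. Every input in $\dom(S)$ is accepted. If an input is accepted, its action word is in $K$, hence not in $B$. The answer to that input is then correct, and the input is in $\dom(S)$.

Finally, determinising the automaton for $K\cap B$~\cite{Pit07} turns the condition of the claim into a parity game of doubly exponential size with exponentially many priorities. This game can be solved in doubly exponential time.
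\end{proof}

\begin{cor}\label{cor:nobound}
There is no computable function $g$ such that every uniformisable co-B\"uchi \ido{} specification of size $n$ with two registers is uniformised by a transducer with at most $g(n)$ registers.
\end{cor}

\begin{proof}
With such a function, Theorem~\ref{thm:bounded} would decide the problem of Theorem~\ref{thm:main}.
\end{proof}

\section*{Conclusion}

We have determined how far the synthesis theorem for \ido{} extends to partial domains. Under a B\"uchi condition it keeps its complexity, and the number of registers doubles in the worst case. Under a co-B\"uchi condition, and hence under every parity condition that subsumes it, unbounded uniformisation is undecidable from two registers on. Our monitors use one register for their own datum and one for its parent. We do not know whether the problem is decidable for co-B\"uchi or parity specifications with a single register.

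\end{document}
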